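# The Leading Constant of Subtraction-Free Parallel Scan in the Tensor Core Unit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many multiplications of $s\times s$ matrices a straight-line program needs to compute $n$ prefix sums when it has no other arithmetic. For $n$ a power of $s$, the MatMulScan algorithm of Zouzias and McColl uses $2n/(s(s-1))+O(\log n)$ multiplications. We give an algorithm of the same depth that uses $c_sn+O(\log n)$, where
$$c_s=\frac1{s(s-1)}+\frac1{2(s-1)^2}\sim\frac{3}{2s^2}.$$
For every fixed $s$, we prove that $c_s$ is optimal among subtraction-free programs of depth $o(n)$. Over any field, the constant of MatMulScan is optimal at depth $o(n)$ if every multiplication has a constant operand. At any depth, $(3n-2)/(2s(s+1))$ multiplications are necessary if all operand entries have degree at most one. For unrestricted programs we prove the weaker bound $(5n-3)/(4s(s+1))$.

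## 1 Introduction

Prefix sum (scan) is one of the few parallel primitives whose cost is known down to the leading constant. Snir [8] proved that size plus depth is at least $2n-2$ in every prefix circuit of binary gates. The Brent–Kung circuit [1] has logarithmic depth and fewer than $2n$ gates. We ask for the corresponding constant in the Tensor Core Unit (TCU) model [2], whose basic operation multiplies two matrices of a fixed size $s\times s$.

Zouzias and McColl [11] generalized Brent–Kung to this model. For $n=s^k$, their algorithm MatMulScan has depth $2k-1$ and performs at most $\lceil 2n/(s(s-1))\rceil+2k-2$ multiplications. Counting outputs gives the lower bound $(n-1)/s^2$, which leaves a gap of more than a factor of two. Snir's theorem does not close it, because one multiplication may contain $s^2(s-1)$ additions.

We use the cost measure of [11], in which multiplications are counted and data movement is free. Let $x_1,\dots,x_n$ be indeterminates over a field, and let $y_k=x_1+\dots+x_k$. A *program* of *size* $T$ and *depth* $D$ consists of $T$ multiplications $\mathbf A\mathbf B$ arranged in $D$ nonempty rounds. Each of the $2s^2$ *slots* of $\mathbf A$ and $\mathbf B$ holds a constant, an input, or an entry of a product from an earlier round. There is no other arithmetic and no branching. In a *scan program*, each of $y_2,\dots,y_n$ equals, as a polynomial, an entry of some product. We fix one such entry and call it the *output* $y_k$. A program is

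- *one-sided* if one of the two matrices in each multiplication is constant;
- *subtraction-free* if the field is $\mathbb R$ and all constants are nonnegative;
- *linear* if every slot holds a polynomial of degree at most one.

MatMulScan has all three properties.

Our main result is that, for fixed $s$ and depth $o(n)$, the best leading constant for a subtraction-free scan is exactly
$$c_s=\frac1{s(s-1)}+\frac1{2(s-1)^2}$$
(Theorems 1 and 2). This is $(3s-2)/(4s-4)$ times the constant of MatMulScan. The ratio is $1$ for $s=2$, is about $0.767$ for $s=16$, and tends to $3/4$. The saving comes from placing data in both matrices. No one-sided program of depth $o(n)$ improves the constant of MatMulScan, over any field (Theorem 4).

The limiting ratio $3/4$ remains optimal for subtraction-free programs with multiply-accumulate instructions (Theorem 3), and for linear programs over any field (Theorem 5). The latter bound also covers real programs whose rounding errors grow at most linearly with the input (Appendix A.2). We do not settle the case in which nonlinear values may cancel. There, Theorem 5 only places the limiting ratio between $5/8$ and $3/4$.

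Our notation is as follows. Throughout, $s,n\ge2$ and $[k]=\{1,\dots,k\}$. Vectors and matrices are in boldface, $\mathbf 1$ is the all-ones column of length $s$, and $\mathbf L_s$ is the $s\times s$ matrix with ones on and below the diagonal and zeros elsewhere. The *support* $S(v)$ of a linear form $v$ is the set of indices of its variables, and its *last index* is $\max S(v)$.

## 2 TwoSidedScan: Parallel Scan with Data in Both Matrices

The up-sweep of MatMulScan computes all local prefix sums of $s$ blocks in each multiplication. The recursion only needs the block totals, and nearly twice as many of these fit in one multiplication. If $\mathbf X$ is $(s-1)\times s$ and $\mathbf Y$ is $s\times(s-1)$, then
$$
\begin{bmatrix}\mathbf 1^\top\\ \mathbf X\end{bmatrix}
\begin{bmatrix}\mathbf 1&\mathbf Y\end{bmatrix}
=\begin{bmatrix}s&\mathbf 1^\top\mathbf Y\\ \mathbf X\mathbf 1&\mathbf X\mathbf Y\end{bmatrix}.\tag{1}
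$$
The first row and column contain $2(s-1)$ block totals. The quadratic entries $\mathbf X\mathbf Y$ are discarded. The local prefix sums are computed later, in the same multiplication that adds the carry. Incomplete vectors and matrices are padded with zeros.

**Algorithm 1.** TwoSidedScan$(\mathbf x,s)$

1. Let $n\gets\operatorname{len}(\mathbf x)$. If $n\le s$, return the first $n$ entries of $\mathbf L_s\mathbf x$.
2. *(Up-sweep.)* Let $q\gets\lfloor n/s\rfloor$. For $b=1,\dots,q$, compute $z_b\gets x_{(b-1)s+1}+\dots+x_{bs}$ using (1), with $2(s-1)$ blocks per multiplication.
3. Let $(w_1,\dots,w_q)\gets$ TwoSidedScan$(\mathbf z,s)$ and $w_0\gets0$.
4. *(Down-sweep.)* For $b=0,\dots,q$, with $s$ columns per multiplication, compute
$$(y_{bs},\dots,y_{bs+s-1})^\top\gets\mathbf L_s\,(w_b,x_{bs+1},\dots,x_{bs+s-1})^\top.$$
5. Return $(y_1,\dots,y_n)$.

### 2.1 Analysis

**Theorem 1.** *For every $n$, Algorithm 1 is a linear scan program whose only constants are $0$ and $1$. Its depth is at most $2\lceil\log_sn\rceil-1$, and its size is at most $c_sn+2\lceil\log_sn\rceil-1$.*

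*Proof.* At most $\lceil\log_sn\rceil-1$ calls go past Step 1. Each takes two rounds and
$$\left\lceil\frac{q}{2(s-1)}\right\rceil+\left\lceil\frac{q+1}{s}\right\rceil\le(s-1)c_s\,q+2$$
multiplications. The values of $q$ sum to at most $n/(s-1)$. The last call takes one multiplication. Every slot holds $0$, $1$ or a sum of inputs. Correctness is proved in Appendix A.1. ∎

## 3 Lower Bounds in the TCU Model

### 3.1 Subtraction-Free Programs

**Theorem 2.** *For every integer $H\ge1$, every subtraction-free scan program satisfies*
$$(1+2/H)\,T\ \ge\ c_sn-(D+1)s^H.$$
*In particular, $T\ge(c_s-o(1))n$ when $s$ is fixed and $D=o(n)$.*

We identify three kinds of slots. *Tree slots* add up inputs before their prefix sums are reached. *Leading slots* extend a sum to a new last index, and *carry slots* supply a previously built sum. Lemmas 1 and 2 show that many such slots are needed. Lemma 3 bounds how many fit in one multiplication.

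All polynomials in the program have nonnegative coefficients. Suppose that an entry $\sum_kA_{ik}B_{kj}$ is a nonzero linear form. Then each of its nonzero terms is a positive constant times a linear form. We call the inputs and earlier entries that provide these linear forms the *operands* of the entry. There are at most $s$ of them, and the support of the entry is the union of their supports.

The *nodes* are the inputs, the outputs, and all entries reached from outputs by repeatedly passing to operands. Let $\rho(v)$ be the round of a node $v$, with $\rho=0$ for inputs. The product of two nodes is quadratic and cannot be cancelled. Hence:

> **(∗)** If the entry $(i,j)$ of $\mathbf A\mathbf B$ is a node, then at most $s$ of the $2s$ slots in row $i$ of $\mathbf A$ and column $j$ of $\mathbf B$ hold nodes.

Fix an integer $N\ge1$. Let $k_t$ be the largest $k$ such that $[k]$ is covered by the supports of at most $N$ nodes from rounds at most $t$. The sequence $k_t$ is nondecreasing, $k_0\le N$, and $k_D=n$. An entry $v$ is *settled* if it is a node and $S(v)\subseteq[k_{\rho(v)}]$.

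**Lemma 1.** *Suppose that every node has at most $\sigma$ operands. There is a rooted forest of nodes, with at most $N+\sigma ND$ trees, whose leaves are the $n$ inputs. Every child $u$ of a vertex $v$ is an operand of $v$ and satisfies $S(u)\not\subseteq[k_{\rho(v)}]$.*

*Proof.* For $0\le t<D$, take a cover that defines $k_{t+1}$ and replace each of its nodes from round $t+1$ by its operands. This gives a set $R_t$ of at most $\sigma N$ nodes, from rounds at most $t$, whose supports cover $[k_{t+1}]$.

Start with the inputs as isolated vertices, and treat each $j>k_0$ in turn. Choose $t$ with $k_t<j\le k_{t+1}$, and a path from $x_j$ to a node of $R_t$ in which each node is an operand of the next. Add the edges of this path in order, stopping on arrival at an entry that is already in the forest.

Every added edge from $u$ to $v$ has $j\in S(u)$ and $k_{\rho(v)}\le k_t<j$. Every root is one of $x_1,\dots,x_{k_0}$ or belongs to some $R_t$. ∎

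Apply the lemma with $\sigma=s$, and call a vertex *branching* if it has at least two children. For each child of a branching vertex, choose a slot that supplies it to that vertex. These are the *tree slots*. They are distinct because they hold distinct nodes.

Let $d(v)\le s$ be the number of children of $v$. The sum of $d(v)-1$ over branching vertices is $n$ minus the number of trees. Therefore
$$\#\{\text{tree slots}\}\ \ge\ \frac{s}{s-1}\,(n-N-sND).\tag{2}$$

**Lemma 2.** *Let $N=s^H$. There are at least $n-N-s^2T/H$ settled entries, called principal, with the following property. Among the slots that supply operands to each principal entry, one can choose a leading slot and a carry slot so that the leading slots differ from each other and from all carry slots.*

*Proof.* The *height* of a settled entry $v$ is the largest number of entries in a path of settled entries that ends in $v$, each being an operand of the next.

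We first show that an output $y_k$ with $k>N$ is settled and has height at least $H$. Grow a tree of copies of nodes from the root $y_k$. At each step, choose a leaf $v$ of largest round. Stop if it has depth $H-1$, and otherwise attach its operands as children.

There are always at most $s^{H-1}\le N$ leaves, and their supports have union $[k]$. Since $k>N$, they are not all inputs, so $v$ is an entry. The leaves also show that $k_{\rho(v)}\ge k$, so $v$ is settled. The tree has bounded size, so the process stops. The path from the last chosen leaf to the root then consists of $H$ settled entries.

The program has $s^2T$ entries. Choose $h\in[H]$ such that at most $s^2T/H$ settled entries have height exactly $h$. Call a settled entry *high* if its height is at least $h$. For each $N<k\le n$, let $v_k$ be a high entry with last index $k$ from the earliest possible round. It exists because $y_k$ is high. The principal entries are those $v_k$ whose height exceeds $h$.

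A principal entry $v_k$ has a high operand, whose slot we take as its carry slot. It also has an operand with last index $k$, whose slot we take as its leading slot. By the choice of $v_k$, this operand is not high, so a leading slot is never a carry slot. Different principal entries have different last indices, so their leading slots differ. ∎

In round $t$, leading and carry slots hold nodes with support inside $[k_t]$, and tree slots do not. Thus the three kinds of slots are disjoint. Likewise, no entry is both principal and branching.

**Lemma 3.** *A multiplication with $p$ principal entries and $\tau$ tree slots satisfies $2p+\tau\le2s(s-1)$.*

*Proof.* A *cell* is a position in the product. A *line* is a row or a column. Row $i$ comprises the cells of that row and the slots in row $i$ of $\mathbf A$. Column $j$ comprises its cells and the slots in column $j$ of $\mathbf B$.

Let $P$ and $E$ be the sets of principal and branching cells. For a line $L$, let $w(L)$ count its leading and tree slots, and put $\bar w(L)=s-w(L)$. We use two facts.

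- **(a)** By (∗), a cell of $E$ with row $L$ and column $L'$ has $\bar w(L)+\bar w(L')\ge s$. For a cell of $P$, the carry slot raises this bound to $s+1$.
- **(b)** If $L$ contains no cell of $E$, then $w(L)$ is at most the number of cells of $P$ in $L$.

Let $M$ be a largest subset of $P\cup E$ with no two cells in one line, and put $m=|M|$.

*Case $m=s$.* By (∗), at most $s^2$ slots hold nodes. A carry slot serves at most $s$ cells, so
$$p+\tau+\lceil p/s\rceil\le s^2.$$
This forces $p\le s(s-1)$, which settles $\tau=0$. If $p\le s(s-2)$, then $2p+\tau\le s(s-2)+s^2$, as required. In the remaining case $p+\tau\le s^2-s+1$, and $\tau\ge2$ because a branching entry has at least two tree slots. Then $2p+\tau=2(p+\tau)-\tau\le2s(s-1)$.

*Case $m<s$.* We must show that
$$\Delta:=2s^2-2p-\tau=\sum_L\bar w(L)-p$$
is at least $2s$. Kőnig's theorem [4] states that a maximum matching and a minimum vertex cover of a bipartite graph have equal size. Hence $P\cup E$ is covered by $a$ rows and $b$ columns with $a+b=m$. Each of these *cover lines* contains a cell of $M$, and each cell of $M$ lies on exactly one of them.

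Let $K$ be the set of all cells on cover lines, so that $|K|=sm-ab$ and
$$\Delta=\sum_L\bar w(L)-sm+ab+|K\setminus P|.$$
Call the $ab$ cells that lie on two cover lines *corners*, and let $\gamma$ count the corners outside $P$. Call the $2(s-m)$ lines that miss $M$ *unmatched*. For an unmatched line, put
$$\lambda(L)=\bar w(L)+\#\{\text{cells of }K\setminus P\text{ in }L\}.$$

The cells of $M$, the corners, and the cells of $K$ on the different unmatched lines form disjoint sets. By (a), each cell of $M$ contributes at least $s+1$ to $\sum_L\bar w(L)+|K\setminus P|$. For a cell of $E$, the last unit is the cell itself. Hence
$$\Delta\ \ge\ m+ab+\gamma+\sum_{L\text{ unmatched}}\lambda(L).\tag{3}$$
Every unmatched line has $\lambda(L)\ge1$, since it either contains a cell of $E$ or has $w(L)\le m<s$ by (b).

If $b=0$, the unmatched rows contain no cell of $P\cup E$ and have $\lambda\ge s$. Then (3) gives $\Delta\ge m+s(s-m)+(s-m)\ge2s$. The case $a=0$ is symmetric.

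Now let $a,b\ge1$. Then $ab\ge m-1$, so (3) gives $\Delta\ge2s-1$. It remains to show that $\gamma\ge1$ or that some $\lambda(L)\ge2$.

Suppose $\gamma=0$. The leading slot of a corner lies in a cover line, which by symmetry we take to be a row $L_0$. Thus $w(L_0)\ge1$. Let $L$ be an unmatched column.

- If $L$ contains no cell of $E$, then $w(L)\le a\le s-2$ by (b), and $\lambda(L)\ge2$.
- Otherwise, a cell of $E$ contributes one unit to $\lambda(L)$. Consider the cell where $L$ meets $L_0$. If it lies in $P\cup E$, then $\bar w(L)\ge w(L_0)\ge1$ by (a). If it does not, it is a second cell of $K\setminus P$ in $L$. Again $\lambda(L)\ge2$. ∎

*Proof of Theorem 2.* Sum Lemma 3 over all multiplications, and use Lemma 2 and (2):
$$2s(s-1)T\ \ge\ 2\Big(n-N-\frac{s^2T}{H}\Big)+\frac{s}{s-1}(n-N-sND).$$
Dividing by $2s(s-1)$ and using $s/(s-1)\le2$ gives the stated inequality. For the last claim, let $n\to\infty$ with $H$ fixed, and then let $H\to\infty$. ∎

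### 3.2 Extension to Multiply-Accumulate

Many tensor cores compute $\mathbf A\mathbf B+\mathbf C$ in one instruction. We now allow this, with $\mathbf C$ filled in the same way as $\mathbf A$ and $\mathbf B$. The word *slot* still refers only to $\mathbf A$ and $\mathbf B$.

**Theorem 3.** *A subtraction-free scan program with $T$ multiply-accumulate instructions and depth $D$ satisfies $2s^2T\ge3n-4-(s+1)D$.*

*Proof.* Define nodes as before, counting a nonzero accumulator $C_{ij}$ as one more operand. Property (∗) still holds. Take $N=1$, so that all outputs are settled. Let $a$ count the nodes that are neither inputs nor outputs. We count three disjoint sets of slots.

First, consider an instruction with $u$ nodes among its entries. One of its $s$ cyclic diagonals contains at least $u/s$ of them, so by (∗) at least $u$ slots hold no node. In total there are at least $n-1+a$ such slots.

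Second, apply Lemma 1 with $\sigma=s+1$. All but at most one child of each vertex are supplied by slots. This gives at least $n-1-(s+1)D$ slots.

Third, let $d$ count the slots that supply an operand to an output. They differ from the slots of the second set because outputs are settled.

It remains to prove $a+d\ge n-2$. Call these $a$ nodes and $d$ slots *items*, and label each item by the last index of its node. Call $k\ge2$ *special* if the accumulator of the output $y_k$ is the input $x_k$.

If $k\ge2$ is not special, consider an operand of $y_k$ that contains $x_k$. Either a slot supplies it, or it is an earlier entry with last index $k$ and so is not an output. In both cases we find an item with label $k$.

Now let $k<k'$ be consecutive special indices. The product part of the output $y_{k'}$ equals $y_{k'-1}$. So some slot supplies $y_{k'}$ with a node $v$ such that $k\in S(v)\subseteq[k'-1]$. Let $j$ be its last index.

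If $j=k$, this slot is an item with label $k$. If $j>k$, then $v$ is an entry and there are two items with label $j$. When $v$ is not an output, they are $v$ and the slot. When $v$ is the output $y_j$, the slot belongs to a later round than $y_j$, so it differs from the item found above for $j$.

Thus the labels $k,\dots,k'-1$ carry at least $k'-k$ items. Only the last special index is unaccounted for, so $a+d\ge n-2$. ∎

### 3.3 One-Sided Programs over Any Field

**Theorem 4.** *Over any field and for every integer $H\ge1$, every one-sided scan program satisfies*
$$(1+1/H)\,T\ \ge\ \frac{2n}{s(s-1)}-(D+1)s^H.$$
*Hence, for fixed $s$ and depth $o(n)$, no one-sided program has a smaller leading constant than MatMulScan.*

*Proof.* Split each multiplication into $s$ *gates*, one for each column of $\mathbf B$ if $\mathbf A$ is constant, and one for each row of $\mathbf A$ otherwise. A gate reads $s$ values and returns linear combinations of them. All values are affine. Drop their constant terms, and ignore zero values and gates that read only zeros. Let $G\le sT$ be the number of remaining gates, and let $V_g$ be the span of the values read by gate $g$.

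Inputs have *level* $0$. The level $d(g)$ of a gate is one more than the largest level that it reads, and its results have level $d(g)$. In this proof, $k_t$ is the largest $k$ such that $y_k$ has level at most $t$, with $y_1=x_1$. Then $k_0=1$, $k_t\le s^t$, and $k_t=n$ for $t\ge D$. Put $F_t=\operatorname{span}(x_1,\dots,x_{k_t})$.

The *lead* of $g$ is the least $r\ge0$ with $V_g\subseteq F_{d(g)+r}$. Fix $r\in[H]$ such that at most $G/H$ gates have lead exactly $r$. Let $\mathcal G_<$, $\mathcal G_=$ and $\mathcal G_>$ be the sets of gates with lead less than, equal to, and greater than $r$. Put
$$U_g=V_g\cap F_{d(g)+r},\qquad q_g=\dim V_g-\dim U_g.$$

*Counting dimensions.* Every output lies in $U_g$ for the gate $g$ that produces it. Start with $F_r$ and add the spaces $U_g$ in order of level. The final dimension is $n$.

A gate $g\in\mathcal G_<$ reads a nonzero value $v$ of level $d(g)-1$, and $v\in U_g=V_g\subseteq F_{d(g)-1+r}$. If $v$ is an input, it lies in $F_r$. Otherwise it lies in $U_{g'}$ for the gate $g'$ that produced it. In both cases $v$ is already present, so $g$ adds at most $s-1$ dimensions. Therefore
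$$n-s^r\ \le\ (s-1)|\mathcal G_<|+s|\mathcal G_=|+\sum_{g\in\mathcal G_>}(s-q_g).\tag{4}$$

*Counting merges.* Start with the partition of $[n]$ into singletons, and process the gates in order of level. We maintain the following invariant: for each value of level $t$ produced so far, the indices above $k_{t+r}$ in its support lie in one class.

Gates of lead at most $r$ need no action. For $g\in\mathcal G_>$, restrict the values that it reads to the variables with index above $k_{d(g)+r}$. These restrictions span a space of dimension $q_g$, and each is supported in one class. Nonzero forms with disjoint supports are independent, so at most $q_g$ classes occur. Merging them maintains the invariant and removes at most $q_g-1$ classes.

For $t\in[D]$, expand $y_{k_t}$ backwards through $r+1$ gates. It becomes a combination of at most $s^{r+1}$ values, each of which is an input or has level at most $t-r-1$. By the invariant, the indices in $(k_{t-1},k_t]$ meet at most $s^{r+1}$ classes. At most $1+Ds^{r+1}$ classes remain, so
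$$n-1-Ds^{r+1}\ \le\ \sum_{g\in\mathcal G_>}(q_g-1).\tag{5}$$

Adding (4) and (5) gives $2n-(D+1)s^{H+1}\le(s-1+1/H)\,sT$. Divide by $s(s-1)$. ∎

### 3.4 Two-Sided Programs over Any Field

With cancellation, (∗) can fail. We replace it by a bound on the rank of a bilinear form.

**Theorem 5.** *Over any field, every linear scan program satisfies*
$$2s^2T\ge3n-2-2sD,\qquad\text{and hence}\qquad T\ge\frac{3n-2}{2s(s+1)}.$$
*Every scan program, linear or not, satisfies*
$$4s^2T\ge5n-3-4sD,\qquad\text{and hence}\qquad T\ge\frac{5n-3}{4s(s+1)}.$$

*Proof.* Assign each input to one multiplication that loads it in the earliest possible round. An input assigned to round $t$ occurs in no entry from an earlier round.

If round $t$ has outputs, let $y_k$ be the one of largest index. An input $x_j$ with $j\le k$ that is assigned to this round must itself occupy one of the $2s$ slots that determine $y_k$. Discard these inputs. At least $n-2sD$ assigned inputs remain.

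Fix a multiplication with $p$ outputs and a set $Z$ of $f$ remaining assigned inputs. These $p+f$ linear forms are independent, because the indices in $Z$ exceed those of the outputs.

Let $\mathcal M$ be the $2s^2$-dimensional space of pairs of constant matrices. Expand the two operand matrices in monomials $\mu$:
$$(\mathbf A,\mathbf B)=\sum_\mu\mu\,\Phi_\mu,\qquad\Phi_\mu\in\mathcal M.$$
Put $V=\operatorname{span}\{\Phi_{x_j}:j\in[n]\}$ and $U=\operatorname{span}\{\Phi_z:z\in Z\}$.

The vectors $\Phi_z$ are indicators of disjoint nonempty sets of slots, so $\dim U=f$. The linear parts of the slots span a space of dimension $\dim V$. That space contains $Z$ and the linear part of every entry of the product, so $\dim V\ge p+f$.

Some cyclic diagonal of the product contains $m\ge p/s$ outputs. Let $Q$ be the quadratic form on $\mathcal M$ that multiplies the two matrices and sums these $m$ positions. Let $\beta(u,v)=Q(u+v)-Q(u)-Q(v)$. The form $Q$ is a sum of $sm$ products of disjoint pairs of coordinates, so $\beta$ has rank $2sm\ge2p$ in every characteristic. If $\beta$ vanishes on $X\times Y$ for subspaces $X$ and $Y$, its rank is at most $\operatorname{codim}X+\operatorname{codim}Y$. Thus
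$$\dim X+\dim Y\le4s^2-2p.\tag{6}$$

The polynomial $Q(\mathbf A,\mathbf B)$ is a sum of outputs and has no quadratic part. Writing $\Phi_1$ for the constant term, we get
$$\beta(\Phi_{x_i},\Phi_{x_j})+\beta(\Phi_1,\Phi_{x_ix_j})=0\quad(i\ne j),\qquad Q(\Phi_{x_i})+\beta(\Phi_1,\Phi_{x_i^2})=0.$$
Since $\beta(v,v)=2Q(v)$, it follows that $\beta(\Phi_{x_i},\Phi_{x_j})=0$ whenever $\Phi_{x_ix_j}=0$, including when $i=j$.

In a linear program this holds for all $i,j$. Then (6) with $X=Y=V$ gives
$$2p+f\le2s^2.$$
In any program it holds when $x_i\in Z$, because no computed value in a slot involves $x_i$. Then (6) with $X=U$ and $Y=V$ gives
$$3p+2f\le4s^2.$$
Sum over all multiplications, using $\sum p=n-1$ and $\sum f\ge n-2sD$. The depth-free forms follow from $D\le T$. ∎

### 3.5 Discussion

The limiting constant $3/2$ has a simple reading. A multiplication offers $2s^2$ slots, and each input consumes about three. It is loaded once to form the carries and once to form the outputs. In addition, each output needs one slot without data, on average, to remain linear. MatMulScan also spends a constant slot on each input during the up-sweep, and identity (1) removes almost all of that cost. The two sweeps of Algorithm 1 correspond to the two extremes of Lemma 3, namely $\tau=2s(s-1)$ and $p=s(s-1)$.

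Our statements concern the number of square multiplications, and we make no claim about measured running time. The TCU model also lets multiplications with a common matrix share one latency charge. The up-sweep of Algorithm 1 cannot use this feature, because both matrices change. MatMulScan may therefore remain preferable when latency dominates.

## 4 Related work

| Programs | Lower bound | Upper bound |
|---|---|---|
| One-sided, any field | $2/(s(s-1))$, Theorem 4 | $2/(s(s-1))$, [11] for $n=s^k$ |
| Subtraction-free | $c_s$, Theorem 2 | $c_s$, Theorem 1 |
| Subtraction-free, with accumulation | $3/(2s^2)$, Theorem 3 | $c_s$ |
| Linear, any field | $3/(2s^2)$, Theorem 5 | $c_s$ |
| Unrestricted, any field | $5/(4s^2)$, Theorem 5 | $c_s$ |

**Table 1.** The coefficient of $n$ in the size of a scan program, for fixed $s$ and depth $o(n)$. Here $c_s=3/(2s^2)+O(1/s^3)$.

The closest work is that of Zouzias and McColl [11], from which we take the cost measure and the radix-$s$ recursion. Earlier, Dakkak et al. [3] expressed reduction and scan as tensor core operations. Their scan of a contiguous tile of $s^2$ inputs uses three multiply-accumulate instructions. They and Navarro et al. [6] compute block totals by multiplying data with a constant matrix. Identity (1) performs a left and a right reduction of this kind at once.

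Postponing the local scans is the known reduce-then-scan strategy, reviewed by Wróblewski, Gottardo and Zouzias [9]. One of their algorithms uses a single multiplication per tile, but it performs a linear number of additions on a vector unit and so lies outside our model.

Chowdhury, Silvestri and Vella [2] prove TCU lower bounds for semiring matrix multiplication and transfer bounds from the external memory model. Those bounds hold up to constant factors. We know of no earlier bound on the number of multiplications for scan that improves on counting outputs.

The idea of charging separately for the outputs and for a tree that sums the inputs comes from the theory of binary prefix circuits. See Snir [8], and the structural proof of his theorem by Zhu, Cheng and Graham [10]. Here an instruction has many results that share slots, so we also have to account for carries and for the slots that must stay free of data. Cancellation is a real concern in this setting: Sergeev [7] showed that XOR prefix circuits of minimum depth can be smaller than circuits for a general associative operation. The use of numerical stability to restrict the form of an algebraic algorithm, as in Appendix A.2, goes back to Miller [5].

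## 5 Conclusion & Future Work

For every fixed tile size, we determined the leading constant of scan at depth $o(n)$, both for subtraction-free programs and for one-sided programs. As the tile size grows, a quarter of the multiplications of MatMulScan can be saved, and linear programs can save no more.

Two questions remain. The first is whether subtraction can lower $c_s$ for a fixed $s$. The second is whether cancellation of nonlinear values can bring the limiting constant below $3/2$, towards our bound of $5/4$.

## A Appendix

### A.1 Correctness of Algorithm 1

We use induction on $n$. The case $n\le s$ follows from the definition of $\mathbf L_s$.

For $n>s$, identity (1) gives the block totals $z_b$, and the inductive hypothesis gives $w_b=x_1+\dots+x_{bs}$. For $0\le i<s$, the entry in position $i$ of the $b$-th column in Step 4 is therefore
$$w_b+x_{bs+1}+\dots+x_{bs+i}=x_1+\dots+x_{bs+i}.$$
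Every index in $[n]$ has the form $bs+i$ with $0\le b\le q$ and $0\le i<s$. ∎

### A.2 Stable Programs Can Be Made Linear

Model rounding in a real program by multiplying each entry $v$ of each product by its own factor $\theta_v$. Call the program *stable* if there is an $\varepsilon>0$ such that, whenever all $|\theta_v-1|<\varepsilon$, the errors of the outputs are $O(\|\mathbf x\|)$ as $\|\mathbf x\|\to\infty$. The implied constant may depend on the program and on the factors.

**Lemma 4.** *For every stable scan program there is a linear scan program of the same size and depth. Hence the first bound of Theorem 5 holds for stable programs.*

*Proof.* The perturbed outputs are polynomials in $\mathbf x$ and the factors. By stability, their coefficients of degree at least two in $\mathbf x$ vanish on an open set of factors, and so vanish identically.

Treat the factors as indeterminates. Let $v$ be an entry whose perturbed value $\theta_v\hat v$ has degree at least two in $\mathbf x$. A perturbed output can be written as $\sum_jG_j\,(\theta_v\hat v)^j$, where $G_j$ and $\hat v$ do not involve $\theta_v$. Each coefficient $G_j\hat v^{\,j}$ has degree at most one in $\mathbf x$, so $G_j=0$ for $j\ge1$. Thus no output depends on $\theta_v$.

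Set $\theta_v=0$ for all such entries and $\theta_v=1$ for the others. The outputs are the exact prefix sums, and every slot has degree at most one. This is the original program with those entries replaced by the constant $0$ wherever they are loaded. ∎
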